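# Mismatched Communication Weights Can Amplify Converter Currents Exponentially in Multi-Terminal HVDC Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been recommended that distributed controllers for multi-terminal HVDC (MTDC) systems communicate over a copy of the grid, edge weights included. We ask how large the converter currents can become when the weights are not copied. We study the three controllers of Andreasson, Dimarogonas, Sandberg and Johansson in their linear model, with resistive lines, identical converters, no delays, and load changes that sum to zero. The results hold for every choice of positive gains.

The controller that measures the average voltage is stable on all connected networks. However, on a chain of $n$ buses with communication along the chain, its worst-case $\mathcal H_\infty$ gain from loads to converter currents lies between $2^{n/2}/5$ and $8\cdot2^{n/2}$. Its worst step-response peak on such chains is $2^{n/2+O(\log n)}$. For arbitrary connected graphs its $\mathcal H_\infty$ gain is at most $n\,1.8^n$. If the two Laplacians are proportional up to a factor $\rho$, this gain is at most $\rho^{1/4}$, and the exponent is sharp. The controller with a leader bus can be unstable on a five-bus ring. The fully distributed controller is always stable, but on a four-bus chain its currents have no bound independent of the weights.

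## I. Introduction

High-voltage direct current (HVDC) links carry power over long distances with low losses. Joining several converters by such links gives a multi-terminal (MTDC) system. Its controllers must keep the DC voltages near their nominal values and divide the load among the converters. A converter tolerates little overcurrent, so the currents reached on the way to an equilibrium matter as well.

Andreasson, Dimarogonas, Sandberg and Johansson [1] proposed three distributed averaging controllers that share current optimally in steady state. From sufficient stability conditions they drew a design rule: the communication graph should equal the grid, with the line conductances as its weights.

Later stability results suggest that this rule can often be dropped. For a related microgrid model with equal converter ratings, Tucci et al. [2] observed that a product of two Laplacians has real nonnegative eigenvalues. They concluded that the communication graph may be chosen freely. Another averaging controller that is stable on any connected communication graph is given in [3].

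Less is known about transients. In [4], an $\mathcal H_2$ measure of the voltage deviations is shown to stay bounded with the network size under droop and distributed averaging control. In [5], the semigroup generated by minus the square of an unweighted Laplacian is shown to contract the maximum norm only on complete graphs. Exponential amplification is familiar from vehicle strings with one-way or asymmetric coupling [6], [7]. To our knowledge, the worst amplification produced by two undirected networks in feedback has not been determined.

In this paper we ask what the matched weights of [1] protect against when all converters are identical. The answer differs between the three controllers, and tuning their gains does not change it. In each of the following statements the two graphs have the same edges, and only their weights differ.

- Controller I can be unstable on a ring of five buses.
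- Controller II is stable, but on a chain its worst-case amplification of balanced load changes grows at the exact rate $\sqrt2$ per bus.
- Controller III is stable, but its amplification is unbounded on a chain of four buses.

For Controller II we also give an exponential upper bound for all connected graphs, and a bound with sharp exponent in terms of the mismatch.

Section II fixes notation and Section III states the problem. Section IV treats products of two Laplacians and contains the main estimate. Sections V and VI treat droop control and the three distributed controllers. An example is given in Section VII, and Section VIII concludes.

## II. Notation

Graphs are undirected, with vertices $1,\dots,n$. A weighted Laplacian is written $\mathcal L=BWB^T$, where $B$ is an incidence matrix and $W$ is the diagonal matrix of edge weights. For a set $E$ of edges, $B_E$ consists of the corresponding columns of $B$.

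The *chain* has the edges $(j,j+1)$, with incidence vectors $b_j=e_j-e_{j+1}$, where $e_j$ is the $j$th unit vector. The vector of ones is $1_n$. A vector $d$ is *balanced* if $1_n^Td=0$, and $\mathcal B$ is the space of balanced vectors. The imaginary unit is $\mathrm i$, and $\|\cdot\|$ is the Euclidean or spectral norm. A scalar added to a matrix stands for that multiple of the identity.

## III. Model and problem setup

We use the model of [1] with $n\ge2$ identical converters. Each bus has capacitance $C>0$, and the cost coefficients and controller gains are the same at all buses, except that Controller I has a leader. In deviations from an equilibrium,
$$C\dot V=-\mathcal L_RV+d+u. \tag{1}$$
Here $V$ contains the bus voltages, $d$ the changes in the load currents, and $u$ the controlled currents. The weights of $\mathcal L_R$ are the line conductances $w_e$. The communication graph has the Laplacian $\mathcal L_c$, with weights $c_e$. Both graphs are connected and have positive weights, unless stated otherwise.

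The voltage droop controller is $u=-kV$. The distributed controllers of [1] are
$$u=k(\hat V-V),\qquad \dot{\hat V}=-k^Ve_1e_1^TV-\gamma\mathcal L_c(\hat V-V), \tag{I}$$
$$u=k(\hat V-V),\qquad \dot{\hat V}=-k^V1_n1_n^TV-\gamma\mathcal L_c(\hat V-V), \tag{II}$$
$$u=k(\hat V+\bar V-V),\quad \dot{\hat V}=-\gamma\mathcal L_c(\hat V+\bar V-V),\quad \dot{\bar V}=-k^VV-\delta\mathcal L_c\bar V. \tag{III}$$
Throughout, $C,k,k^V,\gamma,\delta$ are arbitrary fixed positive numbers.

We consider balanced load changes, such as a rescheduled transfer between two buses. These leave the optimal controlled currents unchanged, so ideally $u$ would remain zero. We measure the actual response in two ways:

- $G_{\rm step}$ is the supremum of $\|u(t)\|_\infty$ over $t\ge0$ and over balanced steps $d$ with $\|d\|_\infty\le1$, starting from rest.
- $G_{\rm freq}$ is the $\mathcal H_\infty$ norm of the transfer matrix from balanced $d$ to $u$.

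**Objective 1.** Determine how large $G_{\rm step}$ and $G_{\rm freq}$ can be as the two networks vary.

By a *chain system* we mean that both graphs are the chain. Its edge $(j,j+1)$ has conductance $w_j$ and communication weight $c_j$.

## IV. General properties of products of two Laplacians

Section VI reduces the analysis of Controllers I and II to the matrix
$$S(\sigma)=\sigma(\sigma+\mathcal L_R\mathcal L_c)^{-1}. \tag{2}$$
A product of two positive semidefinite matrices has real nonnegative eigenvalues. Hence $S(\sigma)$ is defined for $\sigma\notin(-\infty,0]$. It is continuous in the weights, even where some of them vanish.

We also use the following standard fact. If $R$ and $\Gamma$ are real and positive definite, then $R\Gamma$ has a real eigenbasis $\phi^l$, orthonormal in the inner product defined by $\Gamma$. Its dual basis $\psi^l$ satisfies
$$\Gamma\phi^l=\psi^l,\qquad R\psi^l=\lambda_l\phi^l,\qquad\lambda_l>0. \tag{3}$$

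### A. Arbitrary graphs

Let $E$ be a set of $j$ lines and $F$ a set of $j$ communication links. Call the pair *admissible* if $B_F^TB_E$ is invertible, and then put
$$\Pi_{EF}=I-B_E(B_F^TB_E)^{-1}B_F^T,\qquad \pi_{EF}=\det(B_F^TB_E)^2\prod_{e\in E}w_e\prod_{e\in F}c_e .$$
The empty pair is admissible, with $\Pi=I$ and $\pi=1$. Our first lemma adapts to two graphs the determinantal argument showing that weighted least-squares projections are bounded independently of the weights [8], [9].

**Lemma 1.** *For nonnegative weights, with sums over the admissible pairs,*
$$\det(\sigma+\mathcal L_R\mathcal L_c)=\sum\pi_{EF}\,\sigma^{n-|E|},\qquad S(\sigma)=\frac{\sum\pi_{EF}\,\sigma^{n-|E|}\,\Pi_{EF}}{\sum\pi_{EF}\,\sigma^{n-|E|}}. \tag{4}$$
*The vector $\Pi_{EF}d$ is the unique vector that is constant on each component of $F$ and has the same sum as $d$ on each component of $E$. Every entry of $\Pi_{EF}$ has modulus at most $5^{|E|/4}$.*

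*Proof.* The sum of the principal minors of a given order is invariant under cyclic permutation of the factors of a product. The Cauchy–Binet formula therefore gives, for every matrix $X$,
$$\det(\sigma+\mathcal L_R\mathcal L_cX)=\sum_{|E|=|F|}\sigma^{n-|E|}\det(B_E^TB_F)\det(B_F^TXB_E)\prod_{E}w_e\prod_Fc_e .$$
Only admissible pairs contribute, and $X=I$ gives the first identity. Now put $X=I+txy^T$ and differentiate at $t=0$:
$$\det(\sigma+\mathcal L_R\mathcal L_c)\;y^T(I-S(\sigma))x=\sum\pi_{EF}\,\sigma^{n-|E|}\,y^T(I-\Pi_{EF})x .$$
This gives the second identity.

In an admissible pair, $E$ and $F$ are forests with $n-|E|$ components each, counting isolated vertices. The matrix $\Pi_{EF}$ projects onto $\ker B_F^T$ along the range of $B_E$, which is the stated description.

Let $N_{ab}$ be the number of vertices shared by component $a$ of $E$ and component $b$ of $F$. The values of $\Pi_{EF}d$ on the components of $F$ are obtained by applying $N^{-1}$ to the sums of $d$ on the components of $E$. So every entry of $\Pi_{EF}$ is an entry of $N^{-1}$.

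Divide each row of $N$ that has a single nonzero entry by that entry. The result $N'$ is an invertible integer matrix, and $|N^{-1}|\le|N'^{-1}|$ entrywise. The row of $N'$ belonging to a component with $q$ edges has norm between $1$ and $\sqrt{q^2+1}$.

We have $(q^2+1)^2\le5^q$ for all integers $q\ge0$. This is immediate for $q\le2$, and from $q=2$ on the left side grows by a factor of at most $4$ per step. By Hadamard's inequality, every cofactor of $N'$ thus has modulus at most $5^{|E|/4}$. Since $|\det N'|\ge1$, the bound follows. ∎

**Remark 1.** Conversely, two forests of equal size are admissible if their matrix $N$ is invertible. If the weights are $1$ on such forests $E$ and $F$ and $0$ elsewhere, then (4) shows that $S(\sigma)\to\Pi_{EF}$ as $\sigma\downarrow0$.

**Corollary 2.** *For all networks and real $\omega\ne0$,*
$$\|S(\mathrm i\omega)\|\le n\,(1+\sqrt5)^{(n-1)/2}<n\,1.8^n .$$

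*Proof.* Let $0,\lambda_1,\dots,\lambda_{n-1}$ be the eigenvalues of $\mathcal L_R\mathcal L_c$. By (4), the sum of $\pi_{EF}$ over $|E|=j$ is their $j$th elementary symmetric function. Hence every entry of $S(\mathrm i\omega)$ has modulus at most
$$\prod_{l=1}^{n-1}\frac{|\omega|+5^{1/4}\lambda_l}{\sqrt{\omega^2+\lambda_l^2}} .$$
Each factor is at most $(1+\sqrt5)^{1/2}$ by the Cauchy–Schwarz inequality. ∎

### B. Chains

On chains we can find the exact growth rate. We begin with a sign property of the kind used in the oscillation theory of discrete beams [10].

**Lemma 3.** *Let $R$ and $\Gamma$ be Laplacians of a chain on $m$ vertices, with weights $w_j$ and $c_j$, and with numbers $w_0\ge0$ and $c_0\ge0$ added to their $(1,1)$ entries. If real vectors satisfy $\Gamma\phi=\psi$ and $R\psi=\lambda\phi$ with $\lambda>0$, then $\phi_1\psi_1\ge0$.*

*Proof.* Summing the first $j$ equations gives
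$$c_j(\phi_{j+1}-\phi_j)=c_0\phi_1-\sum_{i\le j}\psi_i,\qquad w_j(\psi_{j+1}-\psi_j)=w_0\psi_1-\lambda\sum_{i\le j}\phi_i,$$
where the left sides are zero for $j=m$. If $\phi_1\psi_1<0$, we may assume $\phi_1>0>\psi_1$. By induction, $\phi_j>0>\psi_j$ for all $j$. This contradicts the first equation at $j=m$. ∎

Next we describe a chain system of $m\ge1$ buses as seen from its first bus. Define
$$\theta=S_{11}(\sigma),\qquad\eta=e_1^T(\sigma+\mathcal L_R\mathcal L_c)^{-1}\mathcal L_Re_1,\qquad\xi=e_1^T\mathcal L_cS(\sigma)e_1 .$$
Suppose that vectors $y,v$ and scalars $f,g$ satisfy
$$y+\mathcal L_Rv=fe_1,\qquad\sigma v=\mathcal L_cy+ge_1. \tag{5}$$
Eliminating $v$, and using $\mathcal L_c(\sigma+\mathcal L_R\mathcal L_c)^{-1}\mathcal L_R=I-S(\sigma)^T$, we obtain
$$y_1=\theta f-\eta g,\qquad\sigma v_1=\xi f+\theta g. \tag{6}$$

**Lemma 4.** *For every chain system and $\sigma=\mathrm i\omega$ with $\omega>0$,*
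$$\operatorname{Im}\theta\ge0,\qquad|\theta|^2\le\operatorname{Re}\theta,\qquad\operatorname{Re}\frac{\eta}{1+\theta}\ge0 .$$

*Proof.* Apply (3) to the restrictions of $\mathcal L_R$ and $\mathcal L_c$ to the balanced vectors. This gives
$$\theta=\frac1m+\sum_l\phi^l_1\psi^l_1\,\frac{\sigma}{\sigma+\lambda_l}.$$
The coefficients are nonnegative by Lemma 3. Together with $1/m$ they sum to one, since $S(\sigma)\to I$ as $\sigma\to\infty$. The points $1$ and $\sigma/(\sigma+\lambda_l)$ lie in the half-disc described by the first two inequalities. By convexity, so does $\theta$.

For the third inequality, put a new bus $0$ in front of bus $1$. Join it by a line of resistance $r$ and a link of weight $1/a$. Let $y$ be the first column of the matrix $S(\sigma)$ of the longer chain, and let $\sigma v$ be its communication Laplacian applied to $y$.

On the old buses, (5) holds with $f=(v_0-v_1)/r$ and $g=(y_1-y_0)/a$. At the new bus, $y_0+f=1$ and $\sigma v_0=-g$. With (6), these equations become
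$$(1+\theta)f-(\eta+a)g=1,\qquad(\xi+\sigma r)f+(1+\theta)g=0 .$$
Hence $f\neq0$ and
$$\frac1f=1+\theta+\frac{(\eta+a)(\xi+\sigma r)}{1+\theta}.$$
The first inequality, applied to the longer chain, gives $\operatorname{Im}y_0\ge0$. Since $f=1-y_0$, we get $\operatorname{Im}(1/f)\ge0$ for all $r,a>0$. Divide by $r$, let $r\to\infty$, and then let $a\to0$. This yields $\operatorname{Im}[\mathrm i\omega\eta/(1+\theta)]\ge0$, as required. ∎

The following theorem is our main estimate.

**Theorem 5.** *For every chain system, all real $\omega\neq0$ and all buses $j,p$,*
$$|S_{jp}(\mathrm i\omega)|\le\sqrt{10}\cdot2^{|j-p|/2}.$$
*Consequently $\|S(\mathrm i\omega)\|\le8\cdot2^{n/2}$.*

*Proof.* By conjugation and by reflection of the chain, it suffices to treat $\sigma=\mathrm i\omega$ with $\omega>0$, and $j\ge p$. Put $y=S(\sigma)e_p$ and $v=\mathcal L_cy/\sigma$. Then
$$y+\mathcal L_Rv=e_p,\qquad1_n^Ty=1,\qquad1_n^Tv=0 .$$
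Define
$$f_j=\sum_{i>j}y_i,\qquad J_j=2|y_j|^2+|f_j|^2 .$$
We show that $J_{j+1}\le2J_j$ for $p\le j<n$, and that $J_p\le20$.

*Propagation.* Let $p\le j<n$ and $a=1/c_j$. Let $\theta,\eta$ belong to the chain formed by the buses $j+1,\dots,n$. On that chain (5) holds with $g=(y_{j+1}-y_j)/a$, and summing its first equation shows that $f=f_j$. The first relation in (6) can be rearranged as
$$\big(\eta+a(1+\theta)\big)y_{j+1}=\eta\,y_j+a\theta\,(f_j+y_{j+1}). \tag{7}$$
By Lemma 4, $|\theta|\le1$ and $|1+\theta|^2=1+2\operatorname{Re}\theta+|\theta|^2\ge4|\theta|^2$. The last inequality of that lemma then gives
$$|\eta+a(1+\theta)|^2\ge|\eta|^2+a^2|1+\theta|^2\ge|\eta|^2+4a^2|\theta|^2 ,$$
where the middle expression is positive. Applying the Cauchy–Schwarz inequality to (7), we obtain
$$4|y_{j+1}|^2\le4|y_j|^2+|f_j+y_{j+1}|^2 .$$
Since $f_{j+1}=f_j-y_{j+1}$, the parallelogram law gives
$$|f_j+y_{j+1}|^2=2|f_j|^2+2|y_{j+1}|^2-|f_{j+1}|^2.$$
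Substitution yields $J_{j+1}\le2J_j$.

*The source.* Let $R,\Gamma,y',v'$ be obtained from $\mathcal L_R,\mathcal L_c,y,v$ by deleting index $p$. The matrices $R$ and $\Gamma$ are positive definite, with one diagonal block for each side of $p$. Writing $1$ for $1_{n-1}$, we have
$$y'+R(v'-v_p1)=0,\qquad\sigma v'=\Gamma(y'-y_p1). \tag{8}$$
Choose the basis (3) with each vector supported on one side of $p$, and put
$$\alpha_l=1^T\phi^l,\qquad\beta_l=1^T\psi^l,\qquad h_l=\frac{\lambda_l}{\sigma+\lambda_l},\qquad\nu=\sigma v_p .$$
The numbers $\beta_l=1^T\Gamma\phi^l$ and $\lambda_l\alpha_l=1^TR\psi^l$ are positive multiples of the entries of $\phi^l$ and $\psi^l$ at the bus next to $p$. So $\alpha_l\beta_l\ge0$ by Lemma 3.

Solving (8) gives
$$y'=\sum_lh_l(\beta_ly_p+\alpha_l\nu)\,\phi^l. \tag{9}$$
Since $1^T\Gamma1=\sum\beta_l^2$, the conditions $1_n^Ty=1$ and $1_n^Tv=0$ become
$$\Lambda y_p+P\nu=1,\qquad\Lambda\nu=Qy_p,$$
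where
$$\Lambda=1+\sum h_l\alpha_l\beta_l,\qquad P=\sum h_l\alpha_l^2,\qquad Q=\sum(1-h_l)\beta_l^2 .$$
In particular $(\Lambda^2+PQ)y_p=\Lambda$.

As $\sigma$ is imaginary with $\omega>0$,
$$\operatorname{Re}h_l=|h_l|^2,\qquad\operatorname{Re}(1-h_l)=|1-h_l|^2,\qquad\operatorname{Im}h_l=-|h_l|\,|1-h_l| .$$
By the Cauchy–Schwarz inequality, both $\operatorname{Re}P\operatorname{Re}Q$ and $-\operatorname{Im}P\operatorname{Im}Q$ are at least $(\operatorname{Im}\Lambda)^2$. Therefore $\operatorname{Re}(\Lambda^2+PQ)\ge|\Lambda|^2$. Since $\operatorname{Re}\Lambda\ge1$, it follows that
$$|y_p|\le|\Lambda y_p|\le1,\qquad|P\nu|\le2 .$$

All terms of $\Lambda$ and $P$ lie in one quadrant, and such numbers satisfy $\sum|z_l|\le\sqrt2\,|\sum z_l|$. Summing (9) over the buses to the right of $p$ thus gives
$$|f_p|\le|y_p|\sum|h_l|\alpha_l\beta_l+|\nu|\sum|h_l|\alpha_l^2\le\sqrt2\,\big(|\Lambda y_p|+|P\nu|\big)\le3\sqrt2 .$$
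Hence $J_p\le20$, and so $2|y_j|^2\le20\cdot2^{j-p}$.

Finally, every absolute row or column sum of $S(\mathrm i\omega)$ is at most $\sqrt{10}\sum_{q=0}^{n-1}2^{q/2}<8\cdot2^{n/2}$. This bounds the spectral norm. ∎

The rate $\sqrt2$ is approached when the communication weights are proportional to the line resistances, rather than to the conductances.

**Lemma 6.** *Consider the chain system with $w_j=t^{j-1}$ and $c_j=t^{-j}$. For $\sigma=-z^2\notin(-\infty,0]$, as $t\to\infty$,*
$$S_{n1}(\sigma)\to\frac{(1+z)^{2-n}-(1-z)^{2-n}}{2z},\qquad S_{nn}(\sigma)\to1. \tag{10}$$

*Proof.* We have
$$\mathcal L_R\mathcal L_c=\sum_{j,l}t^{j-l-1}(b_j^Tb_l)\,b_jb_l^T\;\longrightarrow\;A=-\sum_{j=2}^{n-1}b_jb_{j-1}^T .$$
The limit also has nonnegative eigenvalues, so $S(\sigma)\to\sigma(\sigma+A)^{-1}$. The second claim follows from $Ae_n=0$.

Let $y=\sigma(\sigma+A)^{-1}e_1$ and $f_j=\sum_{i>j}y_i$. Then $f_0=1$, $f_1=0$, and $\sigma f_j=y_j-y_{j-1}$ for $2\le j\le n-1$. Equivalently,
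$$(1-z^2)f_j=2f_{j-1}-f_{j-2}.$$
The solution is $f_j=[(1+z)^{1-j}-(1-z)^{1-j}]/(2z)$, and $y_n=f_{n-1}$. ∎

**Remark 2.** In this limit each converter copies the current of its left neighbor and leaves the resulting imbalance to its right neighbor. Two undirected networks thus act as a one-way cascade.

**Remark 3.** The matrix (2) is also the transfer matrix from load currents to generated currents in the unit-gain microgrid model of [2] with equal ratings. The results of this section apply directly to that model.

## V. Voltage droop control

Droop control provides the baseline for comparison.

**Lemma 7.** *Under $u=-kV$, every grid has $G_{\rm step}\le1$ and $G_{\rm freq}\le1$.*

*Proof.* The step response is
$$u(t)=-\frac kC\int_0^te^{-k\tau/C}e^{-\mathcal L_R\tau/C}d\,\mathrm d\tau,$$
and $e^{-\mathcal L_R\tau/C}$ is a stochastic matrix. The transfer matrix $-k(Cs+k+\mathcal L_R)^{-1}$ has norm at most one on the imaginary axis. ∎

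## VI. Distributed MTDC control

Controllers I and II are both governed by the matrix
$$T(s)=ks\,\big[(Cs+\mathcal L_R)(s+\gamma\mathcal L_c)+ks\big]^{-1}. \tag{11}$$
Let $T_\varepsilon$ denote this matrix for the networks $\varepsilon\mathcal L_R$ and $\varepsilon\mathcal L_c$. Direct substitution shows that
$$\lim_{\varepsilon\downarrow0}T_\varepsilon(\varepsilon^2\gamma\sigma/k)=S(\sigma),\qquad\sigma\notin(-\infty,0]. \tag{12}$$

### A. Distributed averaging controller I

**Theorem 8.** *For all $C,k,k^V,\gamma>0$, there are positive conductances and communication weights on the five-bus ring for which the closed loop (1), (I) has a positive real eigenvalue.*

*Proof.* Eliminating $\hat V$ shows that $s>0$ is an eigenvalue exactly when
$$(s+\gamma\mathcal L_c)(Cs+\mathcal L_R)+ks+kk^Ve_1e_1^T$$
is singular. Without the last term this matrix is invertible for all $s>0$. By the matrix determinant lemma, it is therefore enough to find a positive zero of
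$$\chi(s)=1+\frac{k^V}{s}\,T_{11}(s).$$

Take the lines $E=\{23,45,51\}$ and the links $F=\{12,34,45\}$. This pair is admissible, and Lemma 1 gives $\Pi_{EF}e_1=(-1,-1,1,1,1)^T$. By Remark 1 and continuity, there are positive weights on the ring and a $\sigma>0$ with $S_{11}(\sigma)<0$.

Scale both networks by a small $\varepsilon$. By (12), $\chi(\varepsilon^2\gamma\sigma/k)<0$. Since $\chi$ is continuous on $(0,\infty)$ and tends to $1$ at infinity, it has a positive zero. ∎

### B. Distributed averaging controller II

The next lemma shows that the capacitances and the finite droop gain never increase the $\mathcal H_\infty$ norm beyond that of (2).

**Lemma 9.** *The closed loop (1), (II) is asymptotically stable for all connected networks. Its transfer matrix from balanced $d$ to $u$ is $-T(s)$, and*
$$G_{\rm freq}\le\sup_{\omega\ne0}\|S(\mathrm i\omega)\|,\qquad G_{\rm step}\le4n^{3/2}G_{\rm freq}. \tag{13}$$
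*The first bound is approached when both networks are scaled by $\varepsilon\downarrow0$.*

*Proof.* The dynamics split into the bus averages and the balanced parts. For constant $d$, the average voltage $x$ obeys $C\ddot x+k\dot x+nkk^Vx=0$, which is stable.

On $\mathcal B$ both Laplacians are positive definite. For $\operatorname{Re}s\ge0$ the controller state is determined by $V$, and $u=-K(s)V$ with $K(s)=ks(s+\gamma\mathcal L_c)^{-1}$. The Hermitian part of $K(s)$ is positive semidefinite, and that of $Y=Cs+\mathcal L_R$ is positive definite. So $Y+K(s)$ is invertible, which proves stability. The transfer matrix is $-K(Y+K)^{-1}=-T$.

For $s=\mathrm i\omega\neq0$, define on $\mathcal B$
$$Z_1=kY^{-1}+\frac{\gamma}{s}\mathcal L_c,\qquad Z_2=\frac1C\Big(\frac k\gamma\mathcal L_c^{-1}+\frac1s\mathcal L_R\Big).$$
Multiplying out gives
$$kT^{-1}=Y(I+Z_1),\qquad YZ_1=C\gamma(I+Z_2)\mathcal L_c,\qquad kS(ks/\gamma)^{-1}=C\gamma Z_2\mathcal L_c .$$
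Hence
$$T(s)=(I+Z_1)^{-1}Z_1\;S(ks/\gamma)\;Z_2(I+Z_2)^{-1}.$$
Both $Z_1$ and $Z_2$ have positive definite Hermitian parts, so the two outer factors are contractions. This proves the first bound.

We have $S1_n=1_n$, $S\mathcal B\subset\mathcal B$ and $S(\infty)=I$. Restricting $S$ to $\mathcal B$ therefore does not change the supremum in (13). By (12), the bound is approached under scaling.

For the second bound we use a standard result [11, Ch. 4]. The impulse response of a stable, strictly proper scalar transfer function of degree $q$ has $L^1$ norm at most $2q$ times its $\mathcal H_\infty$ norm. Apply this to $e_j^TT(s)d$, with $q\le2n$ and $\|d\|\le\sqrt n$. ∎

**Theorem 10.** *Consider (1) with Controller II and any $C,k,k^V,\gamma>0$. With suprema over all chain systems of $n$ buses,*
$$\frac{2^{n/2}}5\le\sup G_{\rm freq}\le8\cdot2^{n/2},\qquad\frac{2^{n/2}}{17n}\le\sup G_{\rm step}\le32\,n^{3/2}\,2^{n/2}.$$
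*For arbitrary connected networks, $G_{\rm freq}\le n\,1.8^n$ and $G_{\rm step}\le4n^{5/2}\,1.8^n$.*

*Proof.* The upper bounds follow from Lemma 9, Theorem 5 and Corollary 2.

For the lower bound on $G_{\rm freq}$, take $z=(1-\mathrm i)/2$ in Lemma 6. Then $\sigma=\mathrm i/2$, $|z|=|1-z|=2^{-1/2}$ and $|1+z|>1$. By Lemma 9,
$$\sup G_{\rm freq}\ge\max\Big\{1,\;\frac{2^{n/2-1}-1}{\sqrt2}\Big\}\ge\frac{2^{n/2}}5 .$$

Now let $d$ be a balanced step with $\|d\|_\infty\le1$. For $\operatorname{Re}s>0$ we have $T(s)d=-s\int_0^\infty e^{-st}u(t)\,\mathrm dt$, and so
$$G_{\rm step}\ge\frac{\operatorname{Re}s}{|s|}\,\|T(s)d\|_\infty. \tag{14}$$
Write $G=\sup G_{\rm step}$. By (12), $G\ge\|S(\sigma)d\|_\infty\operatorname{Re}\sigma/|\sigma|$ for every chain system and $\operatorname{Re}\sigma>0$. Letting $\sigma\to+\infty$ gives $G\ge1$, which settles $n=2$.

For $n\ge3$, take $d=e_1-e_n$ and $z=\frac12-\mathrm i(\frac12+\frac1n)$. Then $\operatorname{Re}\sigma\ge1/n$ and
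$$|\sigma|=|z|^2=|1-z|^2=\tfrac12+\tfrac1n+\tfrac1{n^2}\le\min\{1,\tfrac12e^{2/n}\}.$$
Lemma 6 gives $nG\ge2^{n/2}/(4e)-\frac32$. Since $\frac32\le nG/2$, we conclude that $G\ge2^{n/2}/(6en)$, and $6e<17$. ∎

These gains require a large mismatch. The next theorem quantifies the protection given by approximately matched weights.

**Theorem 11.** *Consider (1) with Controller II and any $C,k,k^V,\gamma>0$. If $a\mathcal L_R\le\mathcal L_c\le\rho a\mathcal L_R$ in the semidefinite order for some $a>0$, then*
$$G_{\rm freq}\le\rho^{1/4}.$$
*There are chain systems with $\rho\to\infty$ and $G_{\rm freq}\ge(\frac15-o(1))\rho^{1/4}$.*

*Proof.* On $\mathcal B$, let
$$X=\mathcal L_R^{-1/2}\big(\mathcal L_R^{1/2}\mathcal L_c\mathcal L_R^{1/2}\big)^{1/2}\mathcal L_R^{-1/2}$$
be the geometric mean of $\mathcal L_R^{-1}$ and $\mathcal L_c$ [12]. The square root is operator monotone, so $\sqrt a\le X\le\sqrt{\rho a}$. Since $X\mathcal L_RX=\mathcal L_c$, the matrix
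$$X^{1/2}\mathcal L_R\mathcal L_cX^{-1/2}=(X^{1/2}\mathcal L_RX^{1/2})^2$$
is positive definite. Thus $X^{1/2}S(\mathrm i\omega)X^{-1/2}$ is a contraction, and $\|S(\mathrm i\omega)\|\le\rho^{1/4}$. Lemma 9 gives the first claim.

For the second, let $n=m+2$, $w_1=c_{m+1}=1$ and $c_1=w_{m+1}=m^2$. Put $w_j=c_j=t$ on the other edges, so that we may take $\rho=m^4$. With $\sigma=m^2$ and $M=B^TB$, we have $S(\sigma)e_1=e_1-Bf$, where
$$(\sigma W_c^{-1}M^{-1}W_R^{-1}+M)f=B^Te_1 .$$
Here $W_R$ and $W_c$ are the two weight matrices.

Let $t\to\infty$. The interior rows of the limit system say that $f_j$ is affine in $j$. The corner entries of $M^{-1}$ are $(m+1)/(m+2)$ on the diagonal and $1/(m+2)$ off it. Write $f_{m+1}=mx$, and divide the last row by $m$. As $m\to\infty$, the first and last rows tend to the nonsingular system
$$2f_1-x=1,\qquad f_1+2x=0,$$
whose solution has $x=-1/5$. Thus $|S_{n1}(\sigma)|=|f_{m+1}|=(\frac15+o(1))m$ when $t$ is large enough. The maximum modulus principle and the last statement of Lemma 9 complete the proof. ∎

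**Remark 4.** The hypothesis holds if the graphs have the same edges and the ratios $c_e/w_e$ vary by at most a factor $\rho$. In particular, the design rule of [1] gives $G_{\rm freq}\le1$. So do equal weights on the complete communication graph, because $\mathcal L_c$ is then a multiple of the identity on $\mathcal B$.

### C. Distributed averaging controller III

For Controller III the relevant product is $\mathcal L_R\mathcal L_c^2$, for which Corollary 2 has no analogue.

**Theorem 12.** *Consider (1) with Controller III and any $C,k,k^V,\gamma,\delta>0$. For all connected networks, every closed-loop eigenvalue has negative real part, apart from one zero eigenvalue that affects neither $V$ nor $u$. Nevertheless, for every $n\ge4$, both $G_{\rm step}$ and $G_{\rm freq}$ are unbounded over the chain systems of $n$ buses.*

*Proof.* The average voltage obeys $C\ddot x+k\dot x+kk^Vx=0$. The zero eigenvalue corresponds to adding a constant to $\hat V$ and subtracting it from $\bar V$. On $\mathcal B$ we have $u=-K(s)V$, with
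$$K(s)=ks(s+\gamma\mathcal L_c)^{-1}+kk^Vs(s+\gamma\mathcal L_c)^{-1}(s+\delta\mathcal L_c)^{-1}.$$
Let $\operatorname{Re}s\ge0$ and $s\neq0$. For an eigenvalue $\lambda>0$ of $\mathcal L_c$, the reciprocals of the two terms are positive multiples of
$$1+\gamma\lambda/s\qquad\text{and}\qquad s+(\gamma+\delta)\lambda+\gamma\delta\lambda^2/s .$$
Both have positive real part, and $K(0)=0$. Stability follows as in Lemma 9.

The transfer matrix from $d$ to $-u$ is $[I+(Cs+\mathcal L_R)K(s)^{-1}]^{-1}$. Scale both networks by $\varepsilon$, and put $s=\varepsilon^3\gamma\delta\sigma/(kk^V)$ with $\sigma>0$. As $\varepsilon\downarrow0$, the transfer matrix tends to
$$\tilde S(\sigma)=\sigma(\sigma+\mathcal L_R\mathcal L_c^2)^{-1}.$$
Inequality (14) and the maximum modulus principle apply to this closed loop as well. It therefore suffices to make $\tilde S(\sigma)d$ arbitrarily large for $d=e_1-e_4$. By continuity, we may allow zero weights.

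Take $w_3=1$, $c_1=1$ and $c_2=\mu$, with all other weights zero. Then $\mathcal L_cb_3=-\mu b_2$, and
$$\mathcal L_R\mathcal L_c^2=b_3q^T,\qquad q=\mathcal L_c^2b_3=\mu b_1-2\mu^2b_2 .$$
Since $q^Tb_3=2\mu^2$ and $q^Td=\mu$,
$$\tilde S(2\mu^2)\,d=d-\frac{b_3}{4\mu}.$$
This is unbounded as $\mu\downarrow0$. ∎

## VII. Example

The amplification under Controller II can be seen by hand on a chain of eleven buses. Let the lines be strong within the groups $\{1\}$, $\{2,\dots,6\}$ and $\{7,\dots,11\}$, and weak between them. Let the communication links be strong within $\{1,\dots,5\}$, $\{6,\dots,10\}$ and $\{11\}$, and weak between them. Apply the step $d=e_1-e_{11}$.

Until the weak edges take effect, each electrical group must balance its own load, while each communication group equalizes its currents. Converter 1 absorbs one unit, and converters 2 to 5 copy it. Converter 6 must supply these four units, and converters 7 to 10 copy that in turn. In the notation of Lemma 1,
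$$\Pi_{EF}\,d=(1,1,1,1,1,-4,-4,-4,-4,-4,15)^T .$$
By Remark 1, (12) and (14), for every number below $15$ there are positive weights for which the peak current exceeds it. The same step gives zero controlled currents in steady state, and currents of at most one under droop control.

## VIII. Discussion and Conclusions

We have studied what is lost when the communication weights of an MTDC system with identical converters do not follow the line conductances. Controller I can lose stability. Controllers II and III remain stable, but their transient currents can be exponentially large and arbitrarily large, respectively. For Controller II on chains the exact rate is $\sqrt2$ per bus. A mismatch of at most $\rho$ limits the $\mathcal H_\infty$ gain of this controller to $\rho^{1/4}$ on every network. The design rule of [1] is thus useful even where stability does not require it, and for Controller II a rough match suffices.

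We have not determined the exact rate for arbitrary pairs of graphs. Our results place it between $\sqrt2$ and $(1+\sqrt5)^{1/2}<1.8$. The extremal examples use widely separated weights, which for Controller II is necessary by Theorem 11. Unequal converters, line inductances, delays and current saturation are not covered.
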